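# Unavoidable Re-allocation Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory-managed semantics of heap-manipulating programs lets malloc return any freed address. We ask which of the resulting computations an allocator can rule out, and how much space it needs for this. Our allocators hand out cells of one size, see only the sequence of requests, and also serve other threads. Space is the number of addresses used when at most $L$ cells are allocated at a time. For computations without double frees, we prove three results. (1) An allocator with space $L^{1+o(1)}$ rules out no computation. Ruling out one with $r\ge1$ re-allocations takes space $\Omega(L^{1+1/r})$, and for every $r$ this exponent is attained. (2) A computation can be ruled out in polynomial space if and only if it re-allocates an address that is still tied to an allocated cell by a chain of overlapping lifetimes. Otherwise, space $2^{\Omega(L)}$ is needed. (3) A decidable condition characterizes the computations that no allocator with finite space can rule out. Every other computation can be ruled out in space $2^{\mathrm{poly}(L)}$.

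## 1 Introduction

Verifying a program that manages its own memory requires a model of malloc. Haziza, Holík, Meyer, and Wolff [9] compare two such models. In the garbage-collected semantics, no address is handed out twice. In the memory-managed semantics, malloc may return any address that has been freed. Their guarantee is that the two agree on programs without pointer races, meaning programs that never dereference, free, or compare a dangling pointer. For racy programs, including the lock-free data structures that motivate their notion of strong pointer race freedom, one has to reckon with re-allocation.

A typical allocator behaves like neither model. It does reuse addresses, but it follows a policy, and the policy may be designed to keep dangling pointers from doing harm. This raises a question about every counterexample found in the memory-managed semantics: could a better allocator have ruled it out? The results of [9] control re-allocation by restricting the program. We determine how far it can be controlled by choosing the allocator.

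The allocators we study learn of every malloc and free, remember everything, and have unlimited computing power. They do not inspect the program's pointers. They are shared with unrelated threads, which may allocate and free cells of their own at any time. The only resource we charge for is space.

*Example 1.* One thread keeps replacing the cell behind a shared variable `X`. A reader tries to detect whether this happened while it was working.

```
update:                     read:
  new := malloc;              p := X;
  old := X;                   ...
  X := new;                   if (X = p) return unchanged;
  free(old);
```

The comparison is a pointer race, and two updates suffice to fool the reader. Write $a^+$ for an allocation of address $a$ and $a^-$ for a free. The error needs the pattern $a^+b^+a^-a^+$.

Holding back the last thousand freed addresses does not help, because other threads can flush this quarantine between the two updates. The following policy does help: an address is not handed out while some cell that was obtained during one of its lifetimes is still allocated. Each of at most $L$ allocated cells blocks fewer than $L$ other addresses, so $L^2$ addresses suffice. We will see that $\Omega(L^2)$ are necessary.

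The ABA error in Treiber's stack, the running example of [9], needs the pattern $b^+a^+a^-c^+a^+$. It looks similar, but no allocator with finite space can prevent it. ∎

We classify all patterns by the space needed to avoid them. There are three classes, defined in Sections 4 and 5.

| Class | Example | Space needed to avoid a pattern |
|---|---|---|
| not detached | $a^+b^+a^-a^+$ | polynomial, with exponent above $1$ |
| detached, not replayable | $a^+b^+b^-a^-b^+a^+$ | between $2^{\Omega(L)}$ and $2^{\mathrm{poly}(L)}$ |
| replayable | $b^+a^+a^-c^+a^+$ | infinite |

The first line already has a consequence for verification. Up to the first double free, the memory-managed semantics has no spurious computations for any allocator in our model that uses almost linear space. Each computation occurs for some schedule of the unrelated threads. We make no claim on how long or how likely that schedule is.

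**Contributions.** An allocator admits a computation without double frees exactly if it fails to avoid the computation's pattern (Lemma 1). We prove the following, with constants that depend on the pattern.

- (1) No pattern can be avoided in almost linear space.
  - (1.1) Avoiding a pattern with $r\ge1$ re-allocations takes space $\Omega(L^{1+1/r})$.
  - (1.2) For every $r\ge1$, one such pattern can be avoided in space $O(L^{1+1/r})$.
- (2) We define the distance of a re-allocation and call a pattern detached if all distances are infinite.
  - (2.1) Avoiding a detached pattern takes space $2^{\Omega(L)}$.
  - (2.2) Every other pattern can be avoided in polynomial space. If it has a single re-allocation, of distance $d$, the optimum is $\Theta(L^{d+1})$.
- (3) We define a decidable class of replayable patterns.
  - (3.1) No allocator with finite space avoids a replayable pattern.
  - (3.2) Every other pattern can be avoided in space $2^{\mathrm{poly}(L)}$.

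**Related Work.** The closest semantic work is [9] and its continuation by Meyer and Wolff [12], who show that for suitable programs an analysis need only consider the reuse of a single address. Both put conditions on the program and leave the allocator nondeterministic. We put no condition on the program.

Steering an allocator by extra requests is known in security as heap layout manipulation. Heelan, Melham, and Kroening [10] search for such request sequences against concrete allocators. For address reuse, our lower bounds show that the sequences exist against all allocators below a space bound. Known defences scan memory for pointers [1], segregate allocation sites [2], or randomize [6]. Scanning is outside our model, and Section 3.1 covers the other two. Games between a program and an allocator are classical in the study of fragmentation [14,5]. There the cost stems from different cell sizes, and it vanishes in our setting. We are not aware of earlier space bounds for avoiding a prescribed pattern of reuse.

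An allocator colours an interval graph online, and several of our bounds have relatives in graph colouring. The star chromatic number is quadratic in the treewidth in the worst case [8,3]. Exponents $1+1/r$ occur in frugal colouring [11], but in terms of the maximum degree, which is unbounded here. The second example in the table is related to Schütte's tournament problem [7]. The policy in Example 1 resembles hazard eras [13], with allocated cells in the role of announced eras.

The allocator for (3.2) uses terms of bounded depth as addresses. This idea is from Rosati's finite chase [15] and its development by Bárány, Gottlob, and Otto [4]. All our proofs are self-contained.

## 2 Programs and Allocators

**Programs.** We use the model of [9]. A program $P$ is a possibly infinite set of threads. Threads are while-programs with pointer and data variables, selectors, equality tests, malloc, and free. All cells have the same shape, and there is no pointer arithmetic.

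The memory-managed semantics $[\![P]\!]_{mm}$ is a set of finite computations with two rules for malloc. Rule (Malloc1) returns an unused address, with an arbitrary data value and undefined pointer selectors. Rule (Malloc2) returns a freed address and leaves its selectors as they are. A free only marks an address as freed. A *double free* frees an address that is already marked. Throughout, we consider computations without double frees. Other pointer races, including writes through dangling pointers, are allowed.

**Histories.** A *history* is a finite word of letters $a^+$ and $a^-$ in which the letters of each address $a$ alternate, starting with $a^+$. The history $\mathrm{hist}(\tau)$ of a computation $\tau$ records its mallocs and frees.

Each letter $a^+$ opens a *lifetime*, and the next $a^-$ closes it. A lifetime that has not been closed is *open*, and its address is *live*. The *load* of a history is the number of open lifetimes. The *peak* is the largest load of a prefix. A *re-allocation* is a letter $a^+$ other than the first one for $a$.

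For a set $F$ of lifetimes, the *restriction* $h|_F$ keeps exactly the letters of the lifetimes in $F$. History $h$ *contains* history $\pi$ if $h|_F=\varphi(\pi)$ for some $F$ and some injective renaming $\varphi$ of addresses. In this role, we call $\pi$ a *pattern*. Containment is transitive.

**Allocators.** An *allocator* $A$ maps every history to an address in $\{1,2,\dots\}$ that is not live. A *run* of $A$ is a history in which every prefix $h\,a^+$ satisfies $a=A(h)$. The allocator *avoids* $\pi$ if no run contains $\pi$.

We let $\mathrm{space}_A(L)$ be the supremum of the number of addresses in a run of peak at most $L$. The allocator has *finite space* if this is finite for all $L$. Renaming the addresses of each run in the order of first use changes neither the space nor the patterns contained. We may therefore assume that runs of peak at most $L$ only use addresses up to $\mathrm{space}_A(L)$.

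The unrelated threads form the program $\mathit{Env}$. It consists of infinitely many threads `p := malloc; free(p)`, each with its own local variable `p`.

**Definition 1 (Admitted Computation).** Allocator $A$ *admits* $\tau\in[\![P]\!]_{mm}$ if there is $\sigma\in[\![P\cup\mathit{Env}]\!]_{mm}$ such that

- (i) $\mathrm{hist}(\sigma)$ is a run of $A$,
- (ii) the threads of $P$ execute the same commands in the same order in $\sigma$ and $\tau$, and
- (iii) after corresponding commands, the variables of $P$ have the same values, up to one fixed injective renaming of addresses.

**Lemma 1.** *$A$ admits $\tau$ if and only if some run of $A$ contains $\mathrm{hist}(\tau)$.*

The proof is in Appendix A. Conversely, every pattern $\pi$ is responsible for an error in some program. Take a thread that performs the requests of $\pi$ with one variable per lifetime. It then compares all variables and fails if the equalities are those of $\pi$. This program is free from strong pointer races in the sense of [9]. Together with $\mathit{Env}$, it is safe under $A$ exactly if $A$ avoids $\pi$.

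## 3 Almost Linear Space

We show that an allocator with almost linear space admits every computation, and that this threshold is sharp.

### 3.1 Re-allocation Guarantee

All our lower bounds use the following setup. Fix $A$ and $L$, assume that $N:=\mathrm{space}_A(L)$ is finite, and only consider runs of peak at most $L$.

A run $hg$ is *above* $h$ if $g$ closes no lifetime that is open in $h$. Address $a$ is *available* after $h$ if some run $h\,g\,a^+$ is above $h$. Let $\mathrm{Av}(h)$ be the set of these addresses. None of them is live in $h$. To *fetch* $a\in\mathrm{Av}(h)$, we move to such a run $h\,g\,a^+$ and close the lifetimes that $g$ left open. The net effect is one more open lifetime, with address $a$.

For $0\le s\le L$, let $\alpha(s)$ be the minimum of $|\mathrm{Av}(h)|$ over the runs $h$ of load $s$. A run that attains the minimum is a *base*.

**Lemma 2.** *The function $\alpha$ is non-increasing, and $L-s\le\alpha(s)\le N$. Let $h_0$ be a base of load $s_0$ and $V:=\mathrm{Av}(h_0)$. Every run $h$ above $h_0$ of load $s_0+s$ satisfies*
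$$\mathrm{Av}(h)\subseteq V\qquad\text{and}\qquad|V\setminus\mathrm{Av}(h)|\le\alpha(s_0)-\alpha(s_0+s).$$

*Proof.* After a run of load $s$, the next $L-s$ mallocs return distinct addresses. If $h'$ is above $h$, so is every run above $h'$, and hence $\mathrm{Av}(h')\subseteq\mathrm{Av}(h)$. Adding one malloc to a base shows that $\alpha$ is non-increasing. The last inequality is by the definition of $\alpha$. ∎

With little space, $\alpha$ must be flat somewhere. Above a base chosen there, the allocator can withhold only a few addresses per allocated cell. We then pursue so many copies of the pattern at once that it cannot block them all.

**Theorem 1 (Re-allocation Guarantee).** *Let $k,r\ge1$, and let $\pi$ have at most $k$ addresses and at most $r$ re-allocations. If no run of $A$ of peak at most $L$ contains $\pi$, then*
$$\mathrm{space}_A(L)>\frac{L^{1+1/r}}{6k^2}.$$

*Proof.* Put $\Delta:=2N/L\ge2$ and $q:=\lceil k\Delta\rceil\le3kN/L$. Choose $s_0$ to minimize $\alpha(s)+\Delta s$. Comparing with $s=0$ gives $\Delta s_0\le N$, so $s_0\le L/2$. Take $h_0$ and $V$ as in Lemma 2. By the choice of $s_0$, every run $h$ above $h_0$ of load $s_0+s$ satisfies
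$$|V\setminus\mathrm{Av}(h)|\le\Delta s.\tag{1}$$

Assume $kq^r\le L/2$. We read $\pi$ from left to right and build a run $h$ above $h_0$. Let $w$ be the prefix read so far, $i$ its number of re-allocations, and $b:=q^{r-i}$. Each address $x$ of $w$ has a *block* $B_x\subseteq V$ of size $b$, and the blocks are disjoint. We maintain two invariants.

- The live addresses of $h$ are those of $h_0$, together with the blocks of the addresses live in $w$.
- For every choice of $\varphi(x)\in B_x$ for all $x$, the history $\varphi(w)$ is a restriction of $h$.

*Case $x^-$.* We free all addresses in $B_x$.

*Case $x^+$, first allocation.* We form $B_x$ by fetching $b$ addresses, each outside all blocks built so far. Before each fetch, the blocks hold fewer than $kb$ addresses. If $s$ of them are live, fewer than $kb-s$ are available. Since $|\mathrm{Av}(h)|\ge L-s_0-s\ge kb-s$, a suitable address exists.

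*Case $x^+$, re-allocation.* Let $b':=b/q$. We shrink every other block to size $b'$ and free the discarded addresses that are live. Then we fetch $b'$ addresses from $B_x$, and these form the new $B_x$. Before each fetch, the load is $s_0+s$ with $s<kb'$. By (1), fewer than $\Delta kb'\le b$ addresses of $V$ are unavailable. So some address of the old $B_x$ can be fetched.

Each case preserves the invariants. At the end $b\ge1$, so $h$ contains $\pi$, a contradiction. Hence $kq^r>L/2$. This gives $3kN/L\ge q>L^{1/r}/(2k)$, as claimed. ∎

**Corollary 1.** *If $\mathrm{space}_A(L)=L^{1+o(1)}$, then for every program $P$, the allocator $A$ admits every $\tau\in[\![P]\!]_{mm}$ without double frees.*

Randomization does not escape the corollary. Suppose almost every outcome of the coins yields an allocator with almost linear space. For each such outcome, some finite sequence of requests produces $\pi$ on a designated set of lifetimes. There are only countably many candidates, so one of them succeeds with positive probability.

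An allocator may also see a label on each request, such as a call site or a size class. Suppose the labels come from a finite set $\Lambda$ and the environment may use all of them. Separate pools, of total size $|\Lambda|L$, avoid every pattern in which an address is allocated under two labels. For all other patterns, Theorem 1 holds with the bound divided by $|\Lambda|$. In the proof, let $\mathrm{Av}(h)$ consist of pairs of a label and an address, replace $N$ by $|\Lambda|N$, and draw $B_x$ from the pairs with the label of $x$.

### 3.2 Avoiding Leapfrog Patterns

Define $\lambda_0:=a^+b^+$ and $\lambda_{j+1}:=\lambda_j\,x^-x^+$, where $x=a$ for even $j$ and $x=b$ for odd $j$. Pattern $\lambda_r$ has $r$ re-allocations, and $\lambda_1$ is the first pattern of Example 1. These patterns show that the exponent in Theorem 1 is optimal.

**Theorem 2 (Avoiding Leapfrog Patterns).** *For every $r\ge1$, some allocator with space at most $L+rL^{1+1/r}$ avoids $\lambda_r$.*

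*Proof.* For a lifetime $I$, consider the prefix that ends with its opening letter. Let $S_j(I)$ be the set of addresses $u$ such that this prefix contains $\lambda_j$ with $I$ as the last lifetime and $u$ as the other address. For the current run, let $n_j(u)$ be the number of open lifetimes $I$ with $u\in S_j(I)$.

Suppose a lifetime $J$ is now opened at $u$, and $v\in S_{j+1}(J)$. Deleting the last two letters from the copy of $\lambda_{j+1}$ shows that the open lifetime $I$ at $v$ has $u\in S_j(I)$. Hence $|S_{j+1}(J)|\le n_j(u)$.

Let $L$ be the peak so far, counting the current request. The allocator returns the least address $u$ that is not live and satisfies
$$n_j(u)<L^{1-(j+1)/r}\qquad\text{for }0\le j<r.$$
This maintains $|S_j(I)|<L^{1-j/r}$ for all $I$ and $0\le j\le r$. For $j=0$, the reason is that $S_0(I)$ consists of the other addresses that are live when $I$ is opened. The bounds remain true when $L$ grows. In particular, $S_r(I)$ is always empty, so $\lambda_r$ is avoided.

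For the space bound, note that $\sum_un_j(u)\le L\cdot L^{1-j/r}$. Thus at most $L^{1+1/r}$ addresses violate the condition for $j$. Fewer than $L$ addresses are live, so $u\le L+rL^{1+1/r}$. ∎

## 4 Polynomial Space

The policy in Example 1 works because an allocated cell can be charged for the few addresses that were live when it was obtained. These can in turn be charged for further addresses. We show that patterns can be avoided in polynomial space only where such a chain exists.

A lifetime *spans* a letter of another lifetime if it is open when that letter occurs.

**Definition 2 (Distance and Core).** A *chain* of length $d$ in a history $h$ is a sequence of lifetimes $I_0,\dots,I_d$, where each $I_i$ with $i<d$ spans a letter of $I_{i+1}$, and $I_d$ is open in $h$. The *distance* of $I$ in $h$ is the least length of a chain that starts with $I$, or $\infty$ if there is none. The *core* $\mathrm{core}(h)$ is the restriction of $h$ to the lifetimes of finite distance.

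A factor of a history is *balanced* if every lifetime that has a letter in it is both opened and closed in it. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $h$ be a history of peak at most $L$.*

- *(i) At most $(2L)^{d+1}$ lifetimes have distance at most $d$.*
- *(ii) Extending or restricting $h$ does not decrease the distance of a remaining lifetime. If $F$ includes all lifetimes of $\mathrm{core}(h)$, then $\mathrm{core}(h|_F)=\mathrm{core}(h)$.*
- *(iii) Lifetimes in a balanced factor have infinite distance. If $\mathrm{core}(h)=e_1\cdots e_m$, then $h=g_0e_1g_1\cdots e_mg_m$ with all $g_i$ balanced.*
- *(iv) In this factorization, the prefixes $g_0e_1\cdots e_i$ and $g_0e_1\cdots e_ig_i$ have the core $e_1\cdots e_i$.*

**Definition 3 (Detached Pattern).** The *distance* of a re-allocation $a^+$ after the prefix $w$ is the least distance in $w$ of a lifetime with address $a$. A pattern is *detached* if all its re-allocations have infinite distance.

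By Lemma 3(ii), restrictions of detached patterns are detached.

### 4.1 Detachment Guarantee

**Theorem 3 (Detachment Guarantee).** *Let $\pi$ be detached, with $k\ge1$ addresses and $n$ allocations, and let $L\ge2k^2$. If no run of $A$ of peak at most $L$ contains $\pi$, then*
$$\mathrm{space}_A(L)>\exp\Big(\frac{\lfloor L/2k\rfloor}{2n}\Big).$$

The proof is in Appendix B. In Theorem 1, the candidates for an address are allocated simultaneously, so there are at most $L$ of them. A balanced factor, however, can be repeated any number of times without raising the load. We repeat it until it has occurred under almost all renamings. To block the rest of the pattern, the allocator must then withhold a constant fraction of the available addresses on account of only $k$ cells. It can afford this only $O(\log N)$ times.

### 4.2 Avoiding Re-allocations of Finite Distance

Let $Q_d$ be the allocator that returns the least address not carried by a lifetime of distance at most $d$. By Lemma 3(i), its space is at most $(2L)^{d+1}+1$. By Lemma 3(ii), it avoids every pattern that has a re-allocation of distance at most $d$.

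**Theorem 4 (Avoiding Finite Distances).** *Let $\pi$ have $k$ addresses.*

- *(i) If $\pi$ is not detached, then $Q_{k-1}$ avoids it.*
- *(ii) Suppose $\pi$ has exactly one re-allocation, of finite distance $d$. Then $Q_d$ avoids it, and every allocator $A$ that avoids it satisfies, for all sufficiently large $L$,*
$$\mathrm{space}_A(L)>\Big(\frac{L}{8k(d+1)}\Big)^{d+1}.$$

The proof is in Appendix B. To illustrate the result, suppose that in Example 1 the first reuse occurs in update $j\ge2$ and brings back the initial address. The pattern is
$$a_0^+\ a_1^+a_0^-\ a_2^+a_1^-\ \cdots\ a_{j-1}^+a_{j-2}^-\ a_0^+ .$$
Its re-allocation has distance $j-1$. Protecting the reader against up to $j$ updates therefore costs space $\Theta(L^j)$.

## 5 Finite Space

Some detached patterns can still be avoided. Consider $a^+b^+b^-a^-b^+a^+$ and fix $L$. There is a tournament on $O(L^22^L)$ vertices in which any $L$ vertices are beaten by a common vertex [7]. Let the allocator always return an address that beats all live addresses. The pattern would require $a$ and $b$ to beat each other.

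Here, an address encodes information about the situation in which it is handed out. The limit of this approach is reached when the situation repeats.

**Definition 4 (Replay).** The *context* of an allocation $a^+$ after the prefix $w$ is the word $\mathrm{core}(w\,a^+)=\mathrm{core}(w)\,a^+$. A history is a *replay* if any two allocations of the same address have the same context. A pattern is *replayable* if some replay contains it.

Replayable patterns are detached. Indeed, if a re-allocation has finite distance, then by Lemma 3(iv) an earlier allocation of the same address has a shorter context. The converse fails for the pattern above. In a replay containing it, the contexts of $a$ and $b$ would be proper prefixes of each other.

### 5.1 Replay Guarantee

**Theorem 5 (Replay Guarantee).** *If $\pi$ is contained in a replay with $k$ addresses and $\mathrm{space}_A(k)$ is finite, then some run of $A$ contains $\pi$.*

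The proof is in Appendix C. It drives the allocator into a state whose options, up to a bounded depth, survive every balanced sequence of requests. Whenever a context returns, the same address can be obtained again.

For Treiber's stack, push $b$ and $a$, and suspend a pop just before its compare-and-swap. Another thread pops and frees $a$, pushes $c$, and pushes a cell that again has address $a$. The compare-and-swap succeeds and loses $c$. The history $b^+a^+a^-c^+a^+$ is contained in the replay
$$b^+\ c^+a^+a^-c^-\ c^+a^+ .$$
So every allocator with $\mathrm{space}_A(3)<\infty$ admits this error.

### 5.2 Avoiding All Other Patterns

We let the address of a lifetime describe its surroundings up to a bounded depth. Fix $k\ge1$. For a lifetime $I$, let $p_I$ be the prefix that ends with its opening letter. The *view* of $I$ is the restriction of $p_I$ to the lifetimes of distance at most $k$ in $p_I$. The *colour* of $I$ is the least positive integer that is not the colour of another lifetime in its view.

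Any two lifetimes in a view have different colours. By Lemma 3(ii), the earlier one belongs to the view of the later one.

Let $\mathrm{name}_0(I)$ be the colour of $I$. Let $\mathrm{name}_{d+1}(I)$ be the view of $I$, with the address of each lifetime $J$ replaced by $\mathrm{name}_d(J)$. The last letter of this word reveals $\mathrm{name}_d(I)$. So every name determines the names of smaller depth, including the colour.

Names do not depend on addresses. The allocator $R_k$ gives $I$ the address $\mathrm{name}_{k^2+1}(I)$, encoded as a number. This address is not live, because the open lifetimes belong to the view of $I$ and have other colours.

**Theorem 6 (Avoiding Non-replayable Patterns).** *The allocator $R_k$ has space $2^{L^{O(k^3)}}$ for $L\ge2$. If a run of $R_k$ contains a pattern $\pi$ with at most $k$ addresses and $n$ allocations, then $\pi$ is contained in a replay with at most $k^2n$ lifetimes. In particular, $R_k$ avoids every pattern with at most $k$ addresses that is not replayable.*

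The proof is in Appendix C. By Theorem 5, every replayable pattern occurs in a run of $R_k$. Theorem 6 thus bounds the size of the replay one has to look for, and replayability is decidable.

**Corollary 2 (Trichotomy).** *Every pattern $\pi$ satisfies exactly one of the following, and it is decidable which.*

- *(i) $\pi$ is not detached. It can be avoided in polynomial space, but not in space $L^{1+o(1)}$.*
- *(ii) $\pi$ is detached and not replayable. It can be avoided in space $2^{\mathrm{poly}(L)}$, but not in space $2^{o(L)}$.*
- *(iii) $\pi$ is replayable. It cannot be avoided in finite space.*

## 6 Conclusion

We have determined which computations of the memory-managed semantics can be ruled out by an allocator that sees only requests and is shared with other threads. Among the computations without double frees, almost linear space rules out none. The computations common to all allocators with polynomial space are those with a detached history. The ones common to all allocators with finite space are those with a replayable history.

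Our classification concerns one computation at a time. An error location may be reachable through infinitely many patterns, each avoidable on its own, and we leave open when a single allocator avoids them all. Also open are the exact exponent for general patterns with several re-allocations and the exact growth in the exponential class.

## References

1. S. Ainsworth and T. M. Jones. MarkUs: Drop-in use-after-free prevention for low-level languages. In *IEEE S&P*, 2020.
2. P. Akritidis. Cling: A memory allocator to mitigate dangling pointers. In *USENIX Security*, 2010.
3. M. O. Albertson, G. G. Chappell, H. A. Kierstead, A. Kündgen, and R. Ramamurthi. Coloring with no 2-colored $P_4$'s. *Electron. J. Combin.*, 11, 2004.
4. V. Bárány, G. Gottlob, and M. Otto. Querying the guarded fragment. *Log. Methods Comput. Sci.*, 10(2), 2014.
5. M. A. Bender, A. Conway, M. Farach-Colton, H. Komlós, W. Kuszmaul, and N. Wein. Tight bounds for memory allocation with and without request fragmentation. arXiv:2608.28462, 2026.
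6. E. D. Berger and B. G. Zorn. DieHard: Probabilistic memory safety for unsafe languages. In *PLDI*, 2006.
7. P. Erdős. On a problem in graph theory. *Math. Gazette*, 47, 1963.
8. G. Fertin, A. Raspaud, and B. Reed. Star coloring of graphs. *J. Graph Theory*, 47, 2004.
9. F. Haziza, L. Holík, R. Meyer, and S. Wolff. Pointer race freedom. In *VMCAI*, 2016.
10. S. Heelan, T. Melham, and D. Kroening. Automatic heap layout manipulation for exploitation. In *USENIX Security*, 2018.
11. H. Hind, M. Molloy, and B. Reed. Colouring a graph frugally. *Combinatorica*, 17, 1997.
12. R. Meyer and S. Wolff. Decoupling lock-free data structures from memory reclamation for static analysis. *Proc. ACM Program. Lang.*, 3(POPL), 2019.
13. P. Ramalhete and A. Correia. Brief announcement: Hazard eras – non-blocking memory reclamation. In *SPAA*, 2017.
14. J. M. Robson. Bounds for some functions concerning dynamic storage allocation. *J. ACM*, 21, 1974.
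15. R. Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. *J. Comput. Syst. Sci.*, 77, 2011.

## A Proofs in Section 2

*Proof (of Lemma 1).* Let $h$ be a run with $h|_F=\varphi(\mathrm{hist}(\tau))$. We assign each lifetime outside $F$ to its own thread of $\mathit{Env}$. The letters of $F$ are executed by the corresponding commands of $\tau$, and the remaining commands of $\tau$ are inserted in their order. The first allocation of an address uses (Malloc1), and later ones use (Malloc2). We start from the data values of $\tau$. When $\varphi(a)$ is first allocated, by whichever thread, we choose the data value that $\tau$ chose for $a$.

The threads of $\mathit{Env}$ write neither selectors nor variables of $P$. Moreover, $P$ has no pointer to an address before it first allocates it. By induction, the variables of $P$ and the selectors of all addresses it has allocated so far agree with $\tau$ under $\varphi$. Hence every command is enabled, and $A$ admits $\tau$.

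Conversely, let $\sigma$ be as in Definition 1, with renaming $\varphi$. The requests of $P$ in $\sigma$ spell $\varphi(\mathrm{hist}(\tau))$. This is a restriction of $\mathrm{hist}(\sigma)$ provided lifetimes are only closed by the party that opened them, where $P$ counts as one party and each thread of $\mathit{Env}$ as another. A party only frees an address that it has allocated and not freed since. If such a free closes a foreign lifetime, the party's own lifetime at that address was closed earlier by someone else. So there is no first violation. ∎

## B Proofs in Section 4

*Proof (of Lemma 3).* (i) At most $L$ lifetimes have distance $0$. A lifetime has at most two letters, and each is spanned by at most $L$ lifetimes. The total is at most $L\sum_{j\le d}(2L)^j\le(2L)^{d+1}$.

(ii) Let $I_0$ be a lifetime of $h$, and let $I_0,\dots,I_d$ be a chain in an extension of $h$. Let $I_i$ be the first member that is not a closed lifetime of $h$. If $i>0$, then $I_{i-1}$ lies within $h$ and spans a letter of $I_i$. So in either case $I_i$ is opened in $h$, and $I_0,\dots,I_i$ is a chain in $h$. A chain in $h|_F$ is also a chain in $h$. The last claim holds because all members of a chain belong to the core.

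(iii) A lifetime in a balanced factor is closed and only spans letters of that factor. A chain starting with it could never reach an open lifetime. Conversely, a lifetime of infinite distance is closed and spans no letter of the core. Both its letters therefore lie in the same $g_i$.

(iv) In these prefixes, the lifetimes of $e_1,\dots,e_i$ have finite distance by (ii). The others have infinite distance by (iii). ∎

We say that a history $g$ *realizes* $w$ if $g|_F=w$ for a set $F$ that includes all open lifetimes of $g$. Note that if $hg$ is above $h$, then $g$ is itself a history.

*Proof (of Theorem 3).* Let $\varepsilon:=1/(2n)$ and $t:=\lfloor L/2k\rfloor$, and assume $N\le e^{\varepsilon t}$. If $\alpha((i+1)k)<(1-\varepsilon)\alpha(ik)$ held for all $i<t$, we would get $1\le\alpha(tk)<(1-\varepsilon)^tN\le1$. So there is $s_0\le L/2-k$ with $\alpha(s_0+k)\ge(1-\varepsilon)\alpha(s_0)$.

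Take $h_0$ and $V$ as in Lemma 2. Then $|V|\ge L/2\ge k^2$, and every run $h$ above $h_0$ of load at most $s_0+k$ satisfies
$$|V\setminus\mathrm{Av}(h)|\le\varepsilon|V|.\tag{2}$$
The *density* of a set $T\subseteq V^Y$ is $|T|/|V|^{|Y|}$.

**Claim.** *Let $w$ be a detached pattern with $m$ allocations and addresses in a set $Y$. Let $T\subseteq V^Y$ be a set of injective maps of density greater than $m\varepsilon$. Let $h$ be above $h_0$, with load at most $s_0+k-|Y|$. Then there are $\varphi\in T$ and a run $hg$ above $h$ such that $g$ realizes $\varphi(w)$.*

We use induction on the length of $w$. The empty pattern is trivial. If $w=w'x^-$, we apply the hypothesis to $w'$ and free $\varphi(x)$. Otherwise, $w$ ends with an allocation, so its core is not empty. Lemma 3(iii) gives $w=g_0e_1g_1\cdots e_\ell$, where each $g_i$ is balanced, detached, and shorter than $w$.

A lifetime of the core has finite distance in every prefix in which it occurs. Since $w$ is detached, an address opened by some $e_i$ is never allocated again in $w$.

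We process the factorization from left to right. Let $Z\subseteq Y$ consist of the addresses not yet opened by a core letter. We maintain a map $\psi:Y\setminus Z\to V$ and a set $T'\subseteq V^Z$ with two properties.

- For all $\chi\in T'$, we have $\psi\cup\chi\in T$, and the word appended to $h$ realizes the image under $\psi\cup\chi$ of the prefix processed so far.
- The density of $T'$ exceeds $\varepsilon$ times the number of allocations still to be processed.

Initially, $Z=Y$ and $T'=T$. Between steps, the load is at most $s_0+k-|Z|$.

*Case $e_i=x^-$.* We free $\psi(x)$.

*Case $e_i=x^+$.* Here $x\in Z$. We remove from $T'$ the maps $\chi$ for which $\chi(x)$ is unavailable. By (2), this costs density at most $\varepsilon$. Let $a$ be a most frequent value of $\chi(x)$ among the remaining maps. We fetch $a$, set $\psi(x):=a$, and keep the maps with $\chi(x)=a$, restricted to $Z\setminus\{x\}$. By the choice of $a$, this last operation does not lower the density.

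*Case $g_i$, with $m_i$ allocations.* The addresses of $g_i$ lie in $Z$. Start with $U:=T'$. While $U$ has density greater than $m_i\varepsilon$, apply the induction hypothesis to $g_i$, $Z$, and $U$. This appends a balanced word that realizes $\chi(g_i)$ for some $\chi\in U$, and we remove $\chi$ from $U$. When the loop ends, we replace $T'$ by $T'\setminus U$. This costs density at most $m_i\varepsilon$.

At the end, $T'$ has positive density, which proves the claim.

Now let $Y$ be the set of addresses of $\pi$. The injective maps in $V^Y$ have density at least $1-\binom k2/|V|>1/2=n\varepsilon$. The claim, applied at $h_0$, yields a run that contains $\pi$, a contradiction. ∎

*Proof (of Theorem 4).* (i) Let $w$ be the prefix before the first re-allocation of finite distance. The lifetimes of $\mathrm{core}(w)$ have distinct addresses, since otherwise Lemma 3(ii) would give an earlier such re-allocation. There are thus at most $k$ of them, and their distances are at most $k-1$.

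(ii) It remains to prove the lower bound. Write $\pi=w\,x^+w'$, where $x^+$ is the re-allocation. Note that $d\ge1$. We first build a history with many copies of $w$, and then force the allocator to produce it.

*Many copies.* Fix $B\ge1$ and write $[B]:=\{1,\dots,B\}$. The *level* of a lifetime of $w$, and of its letters, is the minimum of $d$ and its distance in $w$. To *index* a letter $y^\pm$ by $i$ means to replace it by $(y,i)^\pm$. For $i\in[B]^j$ and a factor $u$ of $w$ with all levels at least $j$, we define a word $E_j(u,i)$.

- $E_d(u,i)$ is $u$ with all letters indexed by $i$.
- For $j<d$, index the letters of level $j$ by $i$. Replace each maximal factor $v$ of letters of higher level by $E_{j+1}(v,i1)\cdots E_{j+1}(v,iB)$.

Let $W$ be $E_0$ applied to $w$ and the empty index. A letter of level $j$ occurs in $W$ once with each index in $[B]^j$. For every $i\in[B]^d$, the letters whose index is a prefix of $i$ spell a copy of $w$. Hence $W$ is a history without re-allocations and with at most $kB^d$ addresses. It contains $B^d$ copies of $w$. They all share the open lifetimes of $W$, and they have pairwise different images of $x$.

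The peak of $W$ is at most $kB$. To see this, consider a lifetime of level $j\ge1$. It is closed and spans no letter of level below $j-1$. So both its letters lie in one maximal factor $u$ of $w$ with all levels at least $j-1$. For $i\in[B]^{j-1}$, its copies with the indices $i1,\dots,iB$ lie within $E_{j-1}(u,i)$. These factors of $W$ are disjoint for different $i$. Thus at most $B$ copies of each lifetime are open at a time.

*Forcing $W$.* Put $m:=d+1$ and $\gamma:=1/(4km)$, and assume $N\le(\gamma L/2)^m$. Choose $s_0$ to minimize $\alpha(s)^{1/m}+\gamma s$. Comparing with $s=0$ gives $s_0\le L/2$. Take $h_0$ and $V$ as in Lemma 2, and let $\beta:=|V|^{1/m}$. Then $(L/2)^{1/m}\le\beta\le\gamma L/2$. For large $L$, we therefore have $\beta>k2^m$.

By the choice of $s_0$, we have $\alpha(s_0+s)^{1/m}\ge\beta-\gamma s$. By convexity of $z\mapsto z^m$, every run $h$ above $h_0$ of load $s_0+s$ satisfies
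$$|V\setminus\mathrm{Av}(h)|\le m\beta^d\gamma s=\frac{s\beta^d}{4k}.\tag{3}$$

Let $B:=\lceil\beta\rceil\le2\beta$, so that $kB\le L/2$. We perform the requests of $W$ above $h_0$. Throughout, $s\le kB\le2k\beta$. By (3), at least $\beta^m/2>kB^d$ addresses are always available. We can thus fetch pairwise different addresses for all lifetimes of $W$.

At the end of $W$, we have $s\le k$. By (3), at most $\beta^d/4<B^d$ addresses of $V$ are unavailable. So one of the $B^d$ images of $x$ can be fetched, which gives a copy of $w\,x^+$. Each allocation in $w'$ only needs an address that is new to this copy, and more than $k$ addresses are available. We obtain a run that contains $\pi$, a contradiction. ∎

## C Proofs in Section 5

*Proof (of Theorem 5).* Let $\rho$ be a replay with $k$ addresses and length $n$. It suffices to find a run that contains $\rho$. We use the setup of Section 3.1 with $L=k$.

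A *loop* from $h$ is a run $hg$ with $g$ balanced. An *$e$-step* from $h$ is a run $hg$ in which exactly one lifetime has exactly one letter in $g$, and that letter is $e$. Composing an $e$-step with loops, before or after it, gives an $e$-step. There is an $a^+$-step for every available $a$, and an $a^-$-step for every live $a$.

We define *types* $t_d(h)$ and *stability* by induction on $d$. The type $t_0$ is constant, and all runs are $0$-stable. Further,
$$t_{d+1}(h):=\{(e,t_d(h'))\mid h'\text{ is a $d$-stable $e$-step from }h\}.$$
Run $h$ is *$(d+1)$-stable* if $t_{d+1}(h')=t_{d+1}(h)$ for all loops $h'$ from $h$.

There are finitely many addresses, so each $t_d$ takes finitely many values. A loop can only shrink $t_{d+1}$. Hence from every run there is a $d$-stable loop, for any given $d$. It follows that $t_{d+1}(h)$ has a pair with first component $e$ whenever there is an $e$-step from $h$. Moreover, a loop from a $d$-stable run is $d$-stable and has the same type $t_d$.

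We build runs $h_w$ for the prefixes $w$ of $\rho$, each extending the previous one. Along the way, we define an injective renaming $\varphi$ and a table $\theta$ that assigns a type to each core seen so far. The invariants are as follows.

- (a) $h_w$ realizes $\varphi(w)$.
- (b) With $c=\mathrm{core}(w)$, the run $h_w$ is $(n-|c|)$-stable and $t_{n-|c|}(h_w)=\theta(c)$.
- (c) If $\theta(ce)$ is defined for a letter $e$, then $(\varphi(e),\theta(ce))\in\theta(c)$.

We start with an $n$-stable loop from the empty run and record its type for the empty core. Consider the next letter $e$ after $w$.

*Case $e$ is not in $\mathrm{core}(we)$.* Then $e$ is a free. By Lemma 3, $we=w_1g$ with $g$ balanced and non-empty, and $\mathrm{core}(w_1)=\mathrm{core}(we)$. Set $h_{we}:=h_w\,\varphi(e)$. This run has the same open lifetimes as $h_{w_1}$, so it is a loop from $h_{w_1}$. Invariant (b) carries over from $w_1$.

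*Case $e$ is in $\mathrm{core}(we)$.* By Lemma 3(iv), this core is $ce$ with $c=\mathrm{core}(w)$. Suppose first that $\theta(ce)$ is undefined.

- If $e=x^-$, there is a $\varphi(e)$-step from $h_w$ by (a).
- If $e=x^+$, then $x$ is new, because in a replay an earlier allocation of $x$ would have had the context $ce$. The range of $\varphi$ has fewer than $k$ addresses and includes the $s$ live ones. At least $k-s$ addresses are available, and none of them is live. We let $\varphi(x)$ be an available address outside the range.

Either way, $\theta(c)$ has a pair $(\varphi(e),t)$, and we set $\theta(ce):=t$.

Now $\theta(ce)$ is defined. By (b) and (c), there is an $(n-|ce|)$-stable $\varphi(e)$-step from $h_w$ of type $\theta(ce)$. We take it as $h_{we}$.

The final run $h_\rho$ contains $\rho$ by (a). ∎

*Proof (of Theorem 6).* Let $K:=(2L)^{k+1}$. By Lemma 3(i), a view has at most $K$ lifetimes, so there are at most $K$ colours. If there are at most $M\ge2$ names of depth $d$, there are at most $(2M+1)^{2K}\le M^{6K}$ of depth $d+1$. The space is therefore at most $K^{(6K)^{k^2+1}}=2^{L^{O(k^3)}}$.

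Let a run $h$ of $R_k$ contain $\pi$ on the set of lifetimes $F_0$, which we may assume to be non-empty. We extract a replay in four steps.

*Step 1: Choosing a depth.* Let $C$ be the set of colours in $F_0$. The address determines the colour, so $|C|\le k$. Let $F_1$ consist of the lifetimes that have a colour in $C$ and lie in the view of some member of $F_0$.

On $F_0$, the function $\mathrm{name}_{k^2+1}$ takes at most $k$ values. Each value lists the names of depth $k^2$ in a view, and at most $k$ of these have a colour in $C$. So $\mathrm{name}_{k^2}$ takes at most $k^2$ values on $F_1$. The number of values of $\mathrm{name}_d$ on $F_1$ is positive and non-decreasing in $d$. It is thus the same for $d$ and $d+1$, for some $d<k^2$. For this $d$,
$$\mathrm{name}_d\text{ determines }\mathrm{name}_{d+1}\text{ on }F_1.\tag{4}$$
We call $\mathrm{name}_d(I)$ the *tag* of $I$. Let $G$ consist of all lifetimes of $h$ that share their tag with a member of $F_0$. At most $k$ tags occur in $G$, and all colours in $G$ belong to $C$.

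*Step 2: Contexts are visible.* For $I\in G$, let $w(I):=\mathrm{core}(p_I|_G)$. We claim that all finite distances in $p_I|_G$ are below $k$. Otherwise, there are $k+1$ lifetimes with the distances $0,\dots,k$. By Lemma 3(ii), they all lie in the view of $I$. They then have $k+1$ different colours in $C$, which is impossible.

So the lifetimes of $w(I)$ lie in the view of $I$, and there are at most $k$ of them. By Lemma 3(ii), $w(I)$ is the core of the restriction of this view to $G$. The word $\mathrm{name}_{d+1}(I)$ is the view written with tags, and the tags decide membership in $G$. Hence
$$\mathrm{name}_{d+1}(I)\text{ determines the word }w(I)\text{ written with tags.}\tag{5}$$

*Step 3: The replay.* Let $F$ consist of the lifetimes of the words $w(I)$ with $I\in F_0$. Then $F_0\subseteq F\subseteq F_1\cap G$ and $|F|\le kn$. If $J$ occurs in $w(I)$, then $w(J)$ is a prefix of $w(I)$ by Lemma 3(iv). So for every $J\in F$, all lifetimes of $w(J)$ are in $F$. Lemma 3(ii) gives $\mathrm{core}(p_J|_F)=w(J)$.

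Let $\rho$ be $h|_F$ written with tags in place of addresses. Lifetimes that are open at the same time have different colours, so $\rho$ is a history. The context of $J$ in $\rho$ is $w(J)$ written with tags. By (4) and (5), it depends only on the tag of $J$. Hence $\rho$ is a replay.

*Step 4: Separating addresses.* The restriction of $\rho$ to $F_0$ is the image of $\pi$ under a map $f$ from addresses to tags, which need not be injective. For a word $u$ over tags, let $\widehat u$ replace each letter $z^\pm$ by $(z,1)^\pm\cdots(z,k)^\pm$. This operation maps balanced factors to balanced factors, and chains lift to the copies. So if $u\,z^+$ is a prefix of $\rho$, the corresponding allocation of $(z,i)$ in $\widehat\rho$ has the context
$$\widehat{\mathrm{core}(u)}\ (z,1)^+\cdots(z,i)^+ .$$
Since $\rho$ is a replay, this word depends only on $(z,i)$. Thus $\widehat\rho$ is a replay, and it has at most $k^2n$ lifetimes. It contains $\pi$ by the injective renaming that sends the $i$-th address $x$ of $\pi$ to $(f(x),i)$. ∎
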